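# THE EXACT INTEGRALITY GAP OF SEMI-UNCAPACITATED STOCHASTIC NETWORK FLOW WITH NONNEGATIVE REWARDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estes and Ball formulated stochastic network flow as a flow problem on a directed hypergraph. They proved that each inequality of the formulation is facet-defining or redundant when every node has an uncapacitated outgoing edge. We determine how strong the formulation is in this case when a nonnegative reward is maximized. Suppose that supplies are integers, capacities are integers no smaller than $B$, and no path has more than $k$ capacitated edges. Then the worst-case ratio of the integer optimum to the linear programming optimum is exactly $\rho_k$, where $\rho_0=1$ and $\rho_{t+1}=\mathbb E\min\{\mathrm{Poisson}(B\rho_t),B\}/B$. For $B=1$ this gives $\rho_k\sim 2/k$. Randomized rounding attains the ratio. For fixed $k,B\ge 1$, improving it by any constant is NP-hard, and no extended formulation of polynomial size does so. The negative results hold on networks with no loose cycles, which also disproves the conjecture of Estes and Ball on total unimodularity.

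**Key words.** network flow, stochastic integer programming, F-graphs, integrality gap, hardness of approximation, extended formulations

**AMS subject classifications.** 90C15, 90C35, 90C57, 68Q17

## 1. Background, contributions, and layout.

A deterministic network flow problem with integral data can be solved in integers by linear programming. This property is lost when resources must be dispatched before it is known where they will arrive. In the deterministic equivalent of such a problem, one edge may have a different destination in each branch of the scenario tree, so the underlying structure is a directed hypergraph.

The uncapacitated case is well understood. Its extreme points are integral by the theory of Leontief substitution systems [11], and they were described combinatorially for a single source and sink in [8]. Estes and Ball [6] studied the capacitated case on a class of hypergraphs that they call ADF-graphs. They assume that the problem is *semi-uncapacitated*, meaning that every node has an uncapacitated outgoing edge. They show that the integer problem is NP-hard, but that each inequality of the natural linear program (LP) is facet-defining or redundant. They propose a search for further valid inequalities, and they conjecture a characterization of the totally unimodular (TU) instances. Their results give no bound on the distance between the LP optimum and the integer optimum.

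The closest quantitative results concern coverage. Maximum coverage is a two-period stochastic network flow problem with one layer of unit capacities, and its approximation threshold is $1-1/e$ [7]. If each element may be counted $B$ times, the threshold becomes $1-B^Be^{-B}/B!$. The algorithm for that case is due to Barman, Fawzi, Ghoshal, and Gürpınar [4], and the NP-hardness to Barman, Fawzi, and Fermé [3]. Objectives with several concave layers are studied in [1], but there all decisions are made in the first layer. For packing programs with $k$ nonzeros per column and width $B$, rounding with alterations loses a factor $O(k^{1/B})$ [2]. That theorem does not apply directly here, because the routing plan of one unit meets capacities in every scenario. We know of no earlier exact bound for flows that pass several capacities and can be rerouted between them.

**1.1. Contributions.** We consider semi-uncapacitated problems with integral supplies and nonnegative rewards, that is, nonpositive costs. Capacities are integers no smaller than $B$, and a path contains at most $k$ capacitated edges. The number $k$ can be far smaller than the horizon: it equals 1 in the production model of [6, subsection 2.2]. With $\rho_k$ as in the abstract, we prove the following for all $k,B\ge1$.

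1. Every fractional flow $f$ can be rounded to a random integral flow whose expectation is at least $\rho_kf$ on every edge (Theorem 3.2).
2. No larger constant is valid, even for stochastic networks with $2k$ periods (Theorem 4.3).
3. For fixed $k$, $B$, and $\varepsilon>0$, the ratio $\rho_k+\varepsilon$ is NP-hard to achieve (Theorem 5.3). An extended formulation that achieves it must have size exponential in a power of the network size (Theorem 5.4). The latter bound uses no complexity assumption.
4. These negative results hold on networks that satisfy the hypothesis of [6, Conjecture 5.2], so that conjecture is false (Theorem 6.2).

Thus the formulation of [6] can be weak by an arbitrarily large factor as $k$ grows. Yet for fixed $k$ and $B$, no polynomial number of added variables and inequalities improves its worst case. For $k=1$ our constant is the one found in [3, 4, 7].

**1.2. Layout.** Section 2 defines the problem and the constants $\rho_k$. Section 3 analyzes the rounding procedure, and section 4 constructs matching examples. Section 5 treats computational complexity and extended formulations. Section 6 concerns total unimodularity, and section 7 concludes.

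## 2. The ADF-graph flow problem and the constants $\rho_k$.

An *F-graph* has a finite node set $V$ and a finite set $E$ of edges $e=(v,W)$, with *origin* $v\in V$ and *destinations* $W\subseteq V$. Parallel edges are allowed. If $W=\emptyset$, then $e$ is a *delivery edge*. A *path* is a sequence of edges in which each origin after the first is a destination of the preceding edge. A node $w$ is *reachable* from $v$ if $w=v$ or some path leads from $v$ to $w$. An *ADF-graph* is an acyclic F-graph with *disjoint reachability*: no node is reachable from two distinct destinations of one edge [6, Lemma 4.1].

Let $E^+(v)$ and $E^-(v)$ be the outgoing and incoming edges of $v$. Given supplies $q_v$ and capacities $a_e$ on a set $\mathscr C\subseteq E$, the flow polytope $\mathscr P$ consists of the vectors $f\ge0$ with

$$\sum_{e\in E^+(v)}f_e=q_v+\sum_{e\in E^-(v)}f_e\quad\forall v\in V,\qquad f_e\le a_e\quad\forall e\in\mathscr C.$$

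For a reward vector $r\ge0$, let $\mathrm{LP}(r)$ be the maximum of $r\cdot f$ over $\mathscr P$, and let $\mathrm{IP}(r)$ be the maximum over the integral points of $\mathscr P$.

**Definition 2.1.** A *$(k,B)$-network* is an ADF-graph with nonnegative integral supplies such that

- every node has an uncapacitated outgoing edge;
- every capacity is an integer no smaller than $B$;
- no path contains more than $k$ capacitated edges.

We call a network *stochastic* if it is the deterministic equivalent of a problem on a scenario tree, as in [6, subsection 4.1]. A node is then a location together with a period and the history observed so far. Under each continuation of that history, an edge either arrives at one later node or leaves the system. Scenario probabilities are absorbed into $r$.

Fix an integer $B\ge1$. Let $\Pi(\lambda)$ denote a Poisson variable with mean $\lambda$, and put

$$\kappa_a(\lambda)=\mathbb E\min\{\Pi(\lambda),a\},\qquad \varphi(p)=\frac{\kappa_B(Bp)}{B},\qquad \rho_0=1,\quad \rho_{t+1}=\varphi(\rho_t).$$

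For $B=1$ we have $\varphi(p)=1-e^{-p}$, and $\rho_1,\rho_2,\rho_3$ are approximately $0.632$, $0.469$, $0.374$. In this case $\rho_k$ is the probability that a branching process with $\mathrm{Poisson}(1)$ offspring survives for $k$ generations.

**Lemma 2.2.**

(i) *The function $\varphi$ is nondecreasing, concave, and 1-Lipschitz on $[0,\infty)$, and $\rho_k$ decreases to 0.*

(ii) *If $a\ge B$ is an integer, $0\le x\le a$, and $p\ge0$, then $\kappa_a(px)\ge\varphi(p)\,x$.*

(iii) *As $k\to\infty$, $\rho_k\sim\big((B+1)!/(B^{B+1}k)\big)^{1/B}$.*

*Proof.* (i) The derivative $\kappa_a'(\lambda)=\Pr[\Pi(\lambda)<a]$ lies in $[0,1]$ and is nonincreasing. Also, $0<\varphi(p)<p$ for $p>0$, so $\rho_k$ decreases to the only fixed point, which is 0.

(ii) Concavity and $\kappa_a(0)=0$ give $\kappa_a(px)\ge x\,\kappa_a(pa)/a$. We have $\kappa_a(pa)/a=\mathbb E\min\{\bar Z,1\}$, where $\bar Z$ is the mean of $a$ independent copies of $\Pi(p)$. This mean is the average of the means of all subsets of $B$ copies. Jensen's inequality gives $\kappa_a(pa)/a\ge\kappa_B(pB)/B$.

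(iii) As $p\to0$,

$$\varphi(p)=p-\frac{\mathbb E(\Pi(Bp)-B)^+}{B}=p-\frac{B^B}{(B+1)!}\,p^{B+1}+O(p^{B+2}).$$

Hence $\rho_{k+1}^{-B}-\rho_k^{-B}\to B^{B+1}/(B+1)!$, and the claim follows by summation. ∎

## 3. Rounding a fractional flow.

We route units at random and give up those that exceed a capacity, following the usual scheme of randomized rounding with alterations [14, 2]. The loads at different nodes then become dependent, so it is not enough to track their marginal distributions. We instead compare the whole load vector with a vector of independent Poisson variables.

**3.1. Poisson domination.** For $g:\mathbb Z_+^n\to\mathbb R$, let $\Delta_ig(x)$ be the change in $g$ when $x_i$ increases by one. Call $g$ a *test function* if every $\Delta_ig$ is nonnegative and is nonincreasing in every coordinate. Test functions grow at most linearly. For $\lambda\in\mathbb R_+^n$, let $\Pi(\lambda)$ have independent coordinates $\Pi(\lambda_i)$. For a random vector $X$ in $\mathbb Z_+^n$, write $X\succeq\lambda$ if

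$$\mathbb E\,g(X)\ge\mathbb E\,g(\Pi(\lambda))\quad\text{for every test function }g.$$

This is a comparison in the increasing directionally concave order [17]. The corresponding one-dimensional comparison is the tool used in [4].

**Lemma 3.1.**

(a) *A constant vector $q\in\mathbb Z_+^n$ satisfies $q\succeq q$.*

(b) *If $X\succeq\lambda$, then $\mathbb EX\ge\lambda$, and $X\succeq\lambda'$ whenever $0\le\lambda'\le\lambda$.*

(c) *Let $X\succeq\lambda$, and let $M$ be a nonnegative matrix with row sums at most 1. Independently move each unit in coordinate $i$ to coordinate $j$ with probability $M_{ij}$, and delete it with the remaining probability. The resulting vector $Y$ satisfies $Y\succeq\lambda M$.*

(d) *For an integer $a\ge1$, the relation $X\succeq\lambda$ is preserved when $X_i$ is replaced by $\min\{X_i,a\}$ and $\lambda_i$ by $\kappa_a(\lambda_i)$.*

*Proof.* A test function is concave in each coordinate, so (a) follows from Jensen's inequality applied to one coordinate at a time. For (b), take $g(x)=x_i$, and note that there is a coupling with $\Pi(\lambda')\le\Pi(\lambda)$.

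For (c), let $Y(x)$ be the result of moving the units of a fixed vector $x$. Given a test function $g$, put $\tilde g(x)=\mathbb E\,g(Y(x))$. Then

$$\Delta_i\tilde g(x)=\sum_jM_{ij}\,\mathbb E\,\Delta_jg(Y(x)).$$

The vectors $Y(x)$ can be coupled so that they increase with $x$. Hence $\tilde g$ is a test function. Independent splitting and merging turn $\Pi(\lambda)$ into $\Pi(\lambda M)$, so

$$\mathbb E\,g(Y)=\mathbb E\,\tilde g(X)\ge\mathbb E\,\tilde g(\Pi(\lambda))=\mathbb E\,g(\Pi(\lambda M)).$$

For (d), composing a test function with truncation of coordinate $i$ gives another test function. We may therefore assume that $X=\Pi(\lambda)$. Put $Z=\min\{\Pi(\lambda_i),a\}$ and $\nu=\mathbb EZ\le\lambda_i$. After conditioning on the other coordinates, it remains to show that $\mathbb E\psi(Z)\ge\mathbb E\psi(\Pi(\nu))$ for every nondecreasing concave $\psi$.

We use the standard single-crossing argument. Let $d_j=\Pr[Z>j]-\Pr[\Pi(\nu)>j]$. Then $d_j\ge0$ for $j<a$, while $d_j\le0$ for $j\ge a$. The means are equal, so $\sum_jd_j=0$. Consequently,

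$$\mathbb E\psi(Z)-\mathbb E\psi(\Pi(\nu))=\sum_{j\ge0}\Delta\psi(j)\,d_j\ge\Delta\psi(a)\sum_{j\ge0}d_j=0.\qquad∎$$

**3.2. The rounding procedure.** Let $f\in\mathscr P$, and write $f(v)=\sum_{e\in E^+(v)}f_e$. Every unit is either *live* or *abandoned*, and supplied units start live. Process the nodes in topological order. At node $v$, do the following.

1. Each live unit independently chooses $e\in E^+(v)$ with probability $f_e/f(v)$.
2. If more than $a_e$ units choose a capacitated edge $e$, the excess units become abandoned. The other live units use the edges they chose.
3. All abandoned units at $v$ use a fixed uncapacitated outgoing edge.

The units on an edge appear at each of its destinations. Live units use only edges with $f_e>0$, so there are none at a node with $f(v)=0$. The total flow $F$ is always an integral point of $\mathscr P$.

**Theorem 3.2.** *On every $(k,B)$-network, $\mathbb EF_e\ge\rho_kf_e$ for every edge $e$. Hence $\mathrm{IP}(r)\ge\rho_k\mathrm{LP}(r)$ for every $r\ge0$.*

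*Proof.* Let $X_e\le F_e$ be the number of live units that use $e$. Let $d(v)$ be the largest number of capacitated edges on a path ending at $v$, with $d(v)=0$ if there is no such path.

Fix an edge $e^*$ with origin $v^*$, and let $A$ be the set of nodes from which $v^*$ is reachable. Every edge with a destination in $A$ has its origin in $A$. By disjoint reachability, every edge has at most one destination in $A$. We may therefore run the procedure on $A$ alone, where no unit is ever duplicated and $v^*$ comes last.

For each unprocessed $w\in A$, define

$$S_w=q_w+\sum_eX_e,\qquad s_w=q_w+\sum_ef_e,$$

where both sums run over the edges of $E^-(w)$ whose origins have been processed. We maintain the invariant

$$(S_w)_w\succeq(\rho_{d(w)}s_w)_w.\tag{3.1}$$

It holds initially by Lemma 3.1(a) and (b).

Suppose that $v$ is processed next. Then $s_v=f(v)$, and $S_v$ counts the live units at $v$. Step 1 replaces coordinate $v$ by one coordinate for each $e\in E^+(v)$ and leaves the others in place. By Lemma 3.1(c), domination continues to hold, with parameter $\rho_{d(v)}f_e$ in coordinate $e$.

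Step 2 truncates the capacitated coordinates. By Lemma 2.2(ii),

$$\kappa_{a_e}(\rho_{d(v)}f_e)\ge\rho_{d(v)+1}f_e.$$

Put $d(e)=d(v)+1$ for $e\in\mathscr C$ and $d(e)=d(v)$ otherwise. By Lemma 3.1(d) and (b), domination now holds with the variable $X_e$ and the parameter $\rho_{d(e)}f_e$ in coordinate $e$.

If $v=v^*$, this gives $\mathbb EX_{e^*}\ge\rho_kf_{e^*}$, because $d(e^*)\le k$. Otherwise, merge each coordinate $e$ into its unique destination $w\in A$, or delete it if there is none. Since $d(w)\ge d(e)$, Lemma 3.1(c) and (b) restore (3.1). ∎

The proof also shows that no node holds more units than the total supply. Solving the LP and rounding is therefore a randomized $\rho_k$-approximation algorithm, with expected running time polynomial in the input length and the total supply.

*Remark 3.3.* The sign condition cannot be dropped. Apply the set packing reduction of [6, Theorem 5.5] to the lines of a projective plane of order $n$. The result is a $(2,1)$-network with rewards of both signs. Its integer optimum is 1, whereas the weight $1/(n+1)$ on every line gives a value greater than $n$.

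*Remark 3.4.* Disjoint reachability cannot be dropped either. Let a node with supply 1 have $n$ outgoing edges. Give the $i$th edge $n$ destinations of its own, each joined by an edge to a node $w_i$. Give $w_i$ an uncapacitated delivery edge and a delivery edge of capacity 1 and reward 1. There are no other capacities or rewards. Then $k=1$, but the LP optimum is $n$ and the integer optimum is 1.

## 4. Stochastic networks that attain the bound.

All of our lower bounds repeat a single round $k$ times. In a round, resources are dispatched, a random outcome decides where they land, and a capacity is applied. We first describe the repetition in general.

**4.1. Templates.** A *template* consists of

- an integer $m\ge2$;
- a finite set $U$ of *types*, with a finite set $\Lambda_u$ of *labels* for each $u\in U$;
- a finite set $\Xi$ of *outcomes*, where an outcome $\xi$ specifies, for each $i\in\mathbb Z_m$, a type $u_i^\xi$ and a map $\sigma_i^\xi:\Lambda_{u_i^\xi}\to\mathbb Z_m$.

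The *network of the template* has the following nodes in round $t=1,\dots,k$:

- a *sender* $(h,s,u_t,\dots,u_k)$ for all $h\in\Xi^{t-1}$, $s\in\mathbb Z_m^k$, and $u_t,\dots,u_k\in U$;
- a *gate* $[h,s,u_{t+1},\dots,u_k]$ for all $h\in\Xi^t$, $s\in\mathbb Z_m^k$, and $u_{t+1},\dots,u_k\in U$.

Senders of round 1 have supply $B$, and all other supplies are zero. Write $s^{t\to j}$ for $s$ with its $t$th coordinate replaced by $j$. There are three kinds of edges.

- A sender $(h,s,u_t,\dots,u_k)$ has an uncapacitated *label edge* for each $\alpha\in\Lambda_{u_t}$. With $i=s_t$, its destinations are the gates
$$\big[(h,\xi),\,s^{t\to\sigma_i^\xi(\alpha)},\,u_{t+1},\dots,u_k\big]\quad\text{for all }\xi\text{ with }u_i^\xi=u_t.$$
- Each gate has a *gate edge* of capacity $B$. If $t<k$, it leads to the sender of round $t+1$ with the same indices. If $t=k$, it is a delivery edge.
- Each node has an uncapacitated delivery edge, called its *disposal edge*.

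Distinct destinations of one edge carry distinct histories of equal length, and a path can only extend a history. The network is therefore a $(k,B)$-network.

It is also stochastic, with $2k$ periods. The senders and gates of round $t$ occupy periods $2t-2$ and $2t-1$, and the $t$th outcome is revealed between them. A shipment leaves the system under the outcomes with $u_i^\xi\ne u_t$.

Call a distribution $\pi$ on $\Xi$ *homogeneous* if $u_i^\xi$ has the same distribution $\mu$ for every $i$. Choose a random gate of round $t$ by drawing its outcomes from $\pi$, its types from $\mu$, and $s$ uniformly, all independently. Let $p_t(f)$ be the expected flow on its gate edge, divided by $B$, and let $p_0(f)=1$. Our objective is

$$R_\pi(f)=p_k(f).$$

It is linear with nonnegative coefficients, and it is at most 1 on $\mathscr P$.

A *loading* is an array of nonnegative integers $x_{i,u,\alpha}$ with $\sum_{\alpha\in\Lambda_u}x_{i,u,\alpha}\le B$ for all $i\in\mathbb Z_m$ and $u\in U$. Under outcome $\xi$, the amount that it sends from $i$ to $j$ is

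$$W_{ij}=\sum_{\alpha:\,\sigma_i^\xi(\alpha)=j}x_{i,u_i^\xi,\alpha}.$$

Define

$$\mathrm{in}(x)=\frac1{mB}\sum_i\mathbb E_{u\sim\mu}\sum_\alpha x_{i,u,\alpha},\qquad \mathrm{out}(x)=\frac1{mB}\sum_j\mathbb E_{\xi\sim\pi}\min\Big\{B,\sum_iW_{ij}\Big\}.$$

A homogeneous $\pi$ is *$\delta$-lossy* if $\mathrm{out}(x)\le\varphi(\mathrm{in}(x))+\delta$ for every loading $x$. The condition covers partly empty loadings because later rounds receive only what earlier rounds let through.

**Lemma 4.1.** *If $\pi$ is $\delta$-lossy, then $R_\pi(f)\le\rho_k+k\delta$ for every integral $f\in\mathscr P$.*

*Proof.* In round $t$, fix $h\in\Xi^{t-1}$, the coordinates of $s$ other than $s_t$, and $u_{t+1},\dots,u_k$. The senders with these indices are parametrized by $(s_t,u_t)$, and each holds at most $B$ units. The flows on their label edges thus form a loading $x$. The gate with history $(h,\xi)$, with $s_t=j$, and with the remaining indices as fixed receives exactly $\sum_iW_{ij}$.

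Now average over the fixed indices. The capacities give $p_t\le\mathbb E\,\mathrm{out}(x)$, and conservation at the senders gives $\mathbb E\,\mathrm{in}(x)\le p_{t-1}$. Since $\varphi$ is concave and nondecreasing, $p_t\le\varphi(p_{t-1})+\delta$. Since it is also 1-Lipschitz, induction gives $p_t\le\rho_t+t\delta$. ∎

The next lemma will be used to verify lossiness.

**Lemma 4.2.** *Let $W_i$, $i\in\mathbb Z_m$, be independent nonnegative integer random variables with means $x_i/m$, where $0\le x_i\le B$. Then*

$$\frac1B\,\mathbb E\min\Big\{B,\sum_iW_i\Big\}\le\varphi\Big(\frac1{mB}\sum_ix_i\Big)+\frac B{2m}.$$

*Proof.* Replace the $W_i$ one at a time by independent Poisson variables with the same means. Condition on all variables but the $i$th, and put $\nu=x_i/m$. As a function of the $i$th variable, the minimum is a nondecreasing concave function $\psi$ with $\Delta:=\psi(1)-\psi(0)\in[0,1]$. We have

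$$\mathbb E\psi(W_i)\le\psi(0)+\nu\Delta,\qquad \mathbb E\psi(\Pi(\nu))\ge\psi(0)+(1-e^{-\nu})\Delta.$$

One replacement therefore lowers the expectation by at most $\nu^2/2\le B^2/(2m^2)$. After all $m$ replacements, the sum is Poisson with mean $\sum_ix_i/m$. ∎

**4.2. Example: Random rotations.** Take a single type, with label set $\mathbb Z_m$. Let $\Xi=\mathbb Z_m^m$ and $\sigma_i^\xi(\alpha)=\alpha+\xi_i$, and let $\pi$ be uniform. In words, the senders aim their shipments at points of a cycle, and the shipments of sender $i$ are then rotated by a random offset $\xi_i$.

**Theorem 4.3.** *For all $k,B\ge1$, the infimum of $\mathrm{IP}(r)/\mathrm{LP}(r)$ over $(k,B)$-networks and rewards $r\ge0$ with $\mathrm{LP}(r)>0$ equals $\rho_k$. The infimum is unchanged if only stochastic networks with $2k$ periods are allowed.*

*Proof.* Theorem 3.2 gives one inequality. For the other, use the network of the rotation template. Put $B/m$ on every label edge, $B$ on every gate edge, and zero elsewhere. Each gate has exactly $m$ incoming edges, so this flow is feasible. Its value is 1.

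Given a loading, let $x_i$ be the total amount at index $i$. For fixed $j$, the variable $W_{ij}$ depends only on $\xi_i$ and has mean $x_i/m$. Lemma 4.2 shows that $\pi$ is $B/(2m)$-lossy. By Lemma 4.1, the integer optimum is at most $\rho_k+kB/(2m)$. Let $m\to\infty$. ∎

These networks meet the hypotheses of [6, Theorem 6.4], so every one of their inequalities is facet-defining or redundant.

**Corollary 4.4.** *Consider semi-uncapacitated stochastic networks with $\tau\ge2$ periods, integral supplies, integral capacities no smaller than $B$, and nonnegative rewards. The infimum of $\mathrm{IP}/\mathrm{LP}$ lies between $\rho_\tau$ and $\rho_{\lfloor\tau/2\rfloor}$. For fixed $B$ it is $\Theta(\tau^{-1/B})$.*

*Proof.* A path has at most $\tau$ edges. Apply Theorems 3.2 and 4.3 and Lemma 2.2(iii). ∎

## 5. Computational complexity and extended formulations.

We now show that the constant $\rho_k$ also limits other algorithms and formulations.

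Let $\mathscr K$ be the set of all clauses, viewed as ordered triples of literals, on $N$ Boolean variables. A *formula* $I$ is a nonempty multiset of clauses, which we identify with the uniform distribution on its members. Let $I(z)$ be the fraction of its clauses satisfied by $z\in\{0,1\}^N$. Call $I$ *far* if $I(z)\le9/10$ for all $z$. We use three known results.

**(F1)** It is NP-hard to distinguish satisfiable formulas from far formulas [10].

**(F2)** Draw $\ell$ independent clauses $u=(C_1,\dots,C_\ell)$ from $I$. Let $y=(y_1,\dots,y_\ell)$, where $y_j$ is the variable in a uniformly random position of $C_j$. One player sees $u$ and gives a satisfying assignment for each clause. A second player sees $y$ and gives a value for each $y_j$. They win if they agree on $y_j$ for every $j$. If $I$ is far, they win with probability at most $\omega_\ell$, where $\omega_\ell\to0$ and $\omega_\ell$ does not depend on $I$ or $N$. This is the parallel repetition theorem [15], applied to a game of value at most $29/30$.

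**(F3)** Fix $c\in[9/10,1)$. Suppose that a set $Q'$ contains a point $v_z$ for each $z\in\{0,1\}^N$. Suppose that each formula $I$ has an affine function $L_I$ with $L_I(v_z)=I(z)$ for all $z$, and that $L_I\le c$ on $Q'$ whenever $I$ is far. If $Q'$ is a polytope, then it has $2^{N^{\Omega(1)}}$ facets, by [12, Theorem 1.2] combined with [9, 16]. If $Q'$ is defined by a linear matrix inequality, then the matrix has order $2^{\Omega(N)}$ [13, Main Theorem 3(ii)].

The preprint [13] is needed only for the semidefinite case of Theorem 5.4.

**5.1. A template for satisfiability.** One round of the following template adapts Feige's reduction to maximum coverage [7]; see also [3]. We arrange it so that the network depends on $N$ but not on the formula.

Fix $m$ and $\ell$, and let $U=\mathscr K^\ell$. The labels of a type $u$ are the assignments to the variables of $u$ that satisfy all of its clauses. An outcome $\xi$ consists of

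- a tuple $y$ of $\ell$ variables;
- types $u_i^\xi$, $i\in\mathbb Z_m$, such that $y_j$ occurs in the $j$th clause of each of them, for every $j$;
- a function $b:\{0,1\}^\ell\to\mathbb Z_m$.

Writing $\alpha(y)$ for the values that a label $\alpha$ gives to $y$, set

$$\sigma_i^\xi(\alpha)=i+b(\alpha(y)).$$

Let $H_N$ be the network of this template. For fixed $k$, $B$, $m$, and $\ell$, its size is polynomial in $N$.

A formula $I$ defines a distribution $\pi_I$ on outcomes. Draw $y$ as in (F2). Draw the $u_i^\xi$ independently from the conditional distribution of $u$ given $y$. Finally, draw $b$ uniformly and independently. This distribution is homogeneous, with $\mu=I^\ell$. We abbreviate $R_{\pi_I}$ to $R_I$.

**Lemma 5.1.** *For each $z\in\{0,1\}^N$, there is an integral flow $f^z$ on $H_N$ such that $R_I(f^z)=I(z)^{k\ell}$ for every formula $I$.*

*Proof.* If $z$ satisfies all clauses of $u_t$, let the sender $(h,s,u_t,\dots,u_k)$ put everything it holds on the label obtained by restricting $z$. Otherwise, let it use its disposal edge. Let every gate forward all that it receives.

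Under a given outcome, all labels in use shift the index $s_t$ by the same amount $b(z(y))$. Each gate therefore receives flow from at most one sender, and the capacities hold.

By induction, the flow through a gate of round $t$ depends only on its history and on $s$. Denote it by $G_t$, with $G_0=B$. Then

$$G_t\big((h,\xi),\,s^{t\to s_t+b(z(y))}\big)=G_{t-1}(h,s)\cdot\mathbf 1\big[z\text{ satisfies }u_{s_t}^\xi\big].$$

For each $\xi$, the shift permutes $\mathbb Z_m^k$. Averaging over $h$, $s$, and $\xi$ gives $p_t=p_{t-1}I(z)^\ell$. ∎

**Lemma 5.2.** *For all $k,B\ge1$ and $\varepsilon>0$, there are $m$ and $\ell$ such that $R_I(f)\le\rho_k+\varepsilon/2$ for every $N$, every far formula $I$, and every integral flow $f$ on $H_N$.*

*Proof.* Fix a loading $x$, and let $\Lambda(i,u)=\{\alpha:x_{i,u,\alpha}>0\}$. This set has at most $B$ elements. Say that distinct indices $i$ and $i'$ *clash* if $\alpha(y)=\alpha'(y)$ for some $\alpha\in\Lambda(i,u_i^\xi)$ and $\alpha'\in\Lambda(i',u_{i'}^\xi)$. This event does not depend on $b$.

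Consider the following strategy in (F2). The first player answers with a uniform member of $\Lambda(i,u)$. The second draws $u'$ from the conditional distribution given $y$, picks $\alpha'$ uniformly from $\Lambda(i',u')$, and answers $\alpha'(y)$. A player whose set is empty answers arbitrarily. They win with probability at least $B^{-2}\Pr[i\text{ and }i'\text{ clash}]$. Hence the probability that any pair clashes is at most $m^2B^2\omega_\ell$.

Condition on $y$ and the types, and suppose that there is no clash. For fixed $j$, the variables $W_{ij}$ depend on the values of $b$ at disjoint sets of arguments, so they are independent. Their means are $x_i/m$, where $x_i=\sum_\alpha x_{i,u_i^\xi,\alpha}$. Lemma 4.2 applies to them. If there is a clash, we bound the conditional contribution to $\mathrm{out}(x)$ by 1. Jensen's inequality then gives

$$\mathrm{out}(x)\le\mathbb E\,\varphi\Big(\frac1{mB}\sum_ix_i\Big)+\delta\le\varphi(\mathrm{in}(x))+\delta,\qquad \delta=\frac B{2m}+m^2B^2\omega_\ell.$$

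Choose $m$, and then $\ell$, so that $k\delta\le\varepsilon/2$. Apply Lemma 4.1. ∎

**5.2. NP-hardness.**

**Theorem 5.3.** *Fix $k,B\ge1$ and $0<\varepsilon<1-\rho_k$. For stochastic $(k,B)$-networks with $2k$ periods, supplies at most $B$, and rewards $r\ge0$, it is NP-hard to distinguish $\mathrm{IP}(r)=1$ from $\mathrm{IP}(r)\le\rho_k+\varepsilon$.*

*Proof.* Take $m$ and $\ell$ from Lemma 5.2. Given $I$, we can construct $H_N$ and the rational coefficients of $R_I$ in polynomial time. If $I$ is satisfiable, the optimum is 1 by Lemma 5.1. If $I$ is far, it is at most $\rho_k+\varepsilon$ by Lemma 5.2. Apply (F1). ∎

**5.3. Extended formulations.** An *extended formulation* for a network is a set $Q$ of points $(f,\eta)$ whose projection onto $f$ contains every integral point of $\mathscr P$. It is *linear of size $M$* if it is a polytope with $M$ facets. It is *semidefinite of size $M$* if it is defined by equations and a linear matrix inequality of order $M$. It *has ratio $\beta$* if

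$$\mathrm{IP}(r)\ge\beta\sup_{(f,\eta)\in Q}r\cdot f\qquad\text{for all }r\ge0.$$

Adding valid inequalities to $\mathscr P$ is a special case. The set $Q$ may depend arbitrarily on the network, but not on $r$.

**Theorem 5.4.** *Fix $k,B\ge1$ and $\varepsilon>0$. There are stochastic $(k,B)$-networks $H_N$, with $2k$ periods and size polynomial in $N$, for which every linear or semidefinite extended formulation with ratio $\rho_k+\varepsilon$ has size $2^{N^{\Omega(1)}}$.*

*Proof.* Take $H_N$ from Lemma 5.2, and let $Q$ be such a formulation, of size $M$. For every far formula $I$,

$$R_I\le\gamma:=\frac{\rho_k+\varepsilon/2}{\rho_k+\varepsilon}<1\quad\text{on }Q.\tag{5.1}$$

Put $n=k\ell$. Lemma 5.1 produces the value $I(z)^n$, while (F3) requires $I(z)$. We absorb the difference in polynomially many nonnegative coordinates, in the manner of [5].

For $C=(C_1,\dots,C_n)\in\mathscr K^n$, let $C_j(z)\in\{0,1\}$ be the truth value of $C_j$, and define

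$$\theta_C(z)=\prod_jC_j(z)-\sum_jC_j(z)+n-1.$$

If $z$ violates $d$ of these clauses, then $\theta_C(z)=\max\{d-1,0\}\in[0,n]$. Let $Q'=Q\times[0,n]^{\mathscr K^n}$. Choose $\eta^z$ with $(f^z,\eta^z)\in Q$, and set

$$v_z=(f^z,\eta^z,\theta(z)),\qquad L_I(f,\eta,\theta)=\frac1n\Big(R_I(f)+n-1-\mathbb E_{C\sim I^n}\theta_C\Big).$$

We have $\mathbb E_{C\sim I^n}\theta_C(z)=I(z)^n-nI(z)+n-1$, so Lemma 5.1 gives $L_I(v_z)=I(z)$. If $I$ is far, then (5.1) gives $L_I\le1-(1-\gamma)/n$ on $Q'$.

Thus (F3) applies with $c=\max\{9/10,\,1-(1-\gamma)/n\}$. The size of $Q'$ is at most $M+2(2N)^{3n}$, and $n$ is a constant. Hence $M=2^{N^{\Omega(1)}}$. ∎

## 6. Loose cycles and total unimodularity.

Identify an edge $(v,W)$ with the node set $\{v\}\cup W$. A *loose cycle* is a cyclic sequence of edges in which consecutive edges share exactly one node and other pairs share none. We call the shared nodes *links*. As usual, the links are distinct; otherwise an ordinary path of two edges would count as a cycle. An edge of the cycle is *sideways* if both of its links are destinations of that edge.

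Estes and Ball prove that a loose cycle with an odd number of sideways edges prevents total unimodularity [6, Proposition 5.1]. They conjecture that the constraint matrix is TU whenever no such cycle exists [6, Conjecture 5.2].

*Example 6.1.* Take nodes $v,w_1,w_2,w_3$, the edges $e_0=(v,\{w_1,w_2,w_3\})$ and $e_i=(v,\{w_i\})$ for $i=1,2,3$, and a delivery edge at each $w_i$. This is a stochastic network with two periods and three scenarios. A delivery edge has only one node, so it lies on no loose cycle. All other edges contain $v$, so $v$ is the only possible link. Hence there is no loose cycle. However, the columns $e_0,\dots,e_3$ of the conservation constraints form the matrix

$$\begin{pmatrix}1&1&1&1\\-1&-1&0&0\\-1&0&-1&0\\-1&0&0&-1\end{pmatrix},$$

whose determinant is 2. Up to row signs, this is a standard example of a balanced matrix that is not TU.

In fact, the hypothesis of the conjecture does not improve the worst-case ratio at all.

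**Theorem 6.2.** *Theorems 4.3, 5.3, and 5.4 remain true for networks that have no loose cycle.*

*Proof.* Start with the network of a template. For each node $w$ with an incoming edge, add a *twin* $w'$ with zero supply and a disposal edge. Make $w'$ a destination of exactly those edges that enter $w$.

The result is again a stochastic $(k,B)$-network with $2k$ periods. Indeed, every edge with a destination lasts one period. At each transition, let an additional coin decide whether the system shuts down, in which case arriving resources can only be disposed of. The twins are the nodes of the shutdown branches.

The flow on a twin's disposal edge is a sum of original variables. Deleting the new coordinates is therefore a bijection between the two flow polytopes, and it preserves integrality in both directions. Give the new edges reward zero, and keep the other objective coefficients. All optimal values are then unchanged. An extended formulation for the new network is also one for the old network, with the same size and ratio.

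Suppose that the new network has a loose cycle. Let $w$ be its last link in a topological order. If $w$ were the origin of one of its two cycle edges, the other link of that edge would come later. Both edges therefore enter $w$. They then contain both members of the twin pair to which $w$ belongs. This contradicts the requirement that they share exactly one node. ∎

## 7. Conclusion.

We determined the worst-case strength of the semi-uncapacitated stochastic network flow formulation under nonnegative rewards, in terms of the smallest capacity $B$ and the number $k$ of capacitated edges on a path. For fixed $k$ and $B$, the constant $\rho_k$ is the worst-case ratio of the LP, the threshold of NP-hardness, and the best ratio available to extended formulations of polynomial size. Excluding loose cycles changes none of these conclusions.

Several questions remain. Corollary 4.4 determines the dependence on the horizon only up to a constant factor, because our examples spend two periods on each capacity. The examples also use many scenarios, and it would be useful to know how few suffice to approach $\rho_k$. Finally, we do not know whether the ratio can be bounded solely in terms of the number of periods in which information is revealed, when arbitrary capacitated networks lie between those periods.
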